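# Distributed Mean Field Control with Strategic Communication: Optimal Consensus Rounds and Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed mean field control scheme of Parise, Grammatico, Gentile and Lygeros, in which $N$ agents alternate optimal responses with $\nu$ rounds of consensus. We ask for how many rounds, and over which networks, selfish agents can be trusted to run it. The games are quadratic, with positive definite coupling and uniformly bounded data. The weights are fixed and symmetric, and messages must lie in a public bounded set. In this setting we determine, up to constant factors, the worst-case gain of a single agent that falsifies its messages and changes its strategy. We then minimize this gain over the rounds and the network. Over planar networks the minimum has order $\log\log N/\log N$, and over any minor-closed family it has order $1$, $\log\log N/\log N$ or $1/N$. On every connected graph, two-level hierarchical weights are optimal up to a polylogarithmic factor. Both design results follow from an inequality between hitting times and intersections of random paths. It shows, in particular, that every symmetric random walk on a connected graph with a fixed excluded minor hits some vertex within $\mathcal O(\log N)$ relaxation times on average.

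## I. Introduction

Many large populations consist of selfish agents that interact through their average behavior, for instance through a price. Parise, Grammatico, Gentile and Lygeros [1] showed that such a population can be steered to an approximate Nash equilibrium without a coordinator. Between two strategy updates, the agents estimate the average by $\nu$ rounds of consensus. Their Theorem 2 gives any desired accuracy for large $N$ and all sufficiently large $\nu$. Other distributed schemes reach exact equilibria by tracking the average [2].

The agents of [1] are selfish when they optimize and obedient when they communicate. If they are selfish in both steps, $\nu$ has a second effect: each additional round lets an agent spread a false value further. We quantify this conflict and find the networks that resolve it best.

Earlier work obtains truthful communication by modifying the algorithm. Tanaka, Farokhi and Langbort [3] add taxes to average consensus. Chen, Egerstedt and Wang [4] add noise to distributed aggregative optimization, focusing on falsified inputs. Closest to our question is the work of Acemoglu, Como, Fagnani and Ozdaglar [5]. They show that stubborn agents have homogeneous influence in *highly fluid* networks, where a random walk mixes before it finds them. Their condition is a sufficient one, for given weights. The optimization of symmetric weights has been studied for speed of mixing [6], which is a different objective. We are not aware of earlier matching bounds on the incentive to manipulate the scheme of [1], or of bounds on its minimum over all symmetric weights.

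Our results are arranged as follows.

- Section II gives an example, and Section III fixes the model: quadratic games with positive definite coupling, symmetric weights, and one deviating agent with bounded messages.
- Section IV determines the incentive to deviate for every such network and every $\nu$, and then optimizes $\nu$.
- Section V optimizes the network, up to constants over minor-closed families and up to polylogarithmic factors on an arbitrary connected graph.
- Section VI evaluates the bounds on standard topologies.

Section VII lists open questions. Background material is in Appendix A, and the proofs are in Appendix B.

### Notation

Let $V:=\{1,\dots,N\}$, with $N\ge2$, and let $\pi$ be the uniform distribution on $V$. The mean and variance of $f:V\to\mathbb R$ under $\pi$ are $\pi(f)$ and $\operatorname{Var}f$. We set $\Pi:=\frac1N\mathbb 1\mathbb 1^\top$ and $\|x\|_C:=(x^\top Cx)^{1/2}$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. An $N\times N$ matrix acts blockwise on $(\mathbb R^n)^N$. The graph of a symmetric matrix $P$ has the edges $\{i,j\}$ with $i\ne j$ and $P_{ij}>0$. Two paths *meet* if they share a vertex. Logarithms are natural. The positive constants $c,K$ may change from line to line. Unless stated otherwise, they depend only on the parameter $L$ of Assumption 1.

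## II. Falsified messages: A motivating example

Consider a scalar demand-response game. Household $i$ chooses a consumption $x^i\in[-1,1]$ and pays $4(x^i)^2+2(\bar\sigma-\frac52)x^i$, where $\bar\sigma$ is the average consumption. Its optimal response to an estimate $z$ of $\bar\sigma$ is $\frac58-\frac z4$. If everybody follows the scheme of [1], all consumptions converge to $\frac12$.

Now let one household consume $\frac12$ but announce the value $1$ in every round. As $\nu\to\infty$, all other estimates tend to $1$, so the other households cut their consumption to $\frac38$. The price falls, and the liar saves $\frac18(1-\frac1N)$.

This gain does not vanish with $N$, on any connected network. Thus the regime of [1, Theorem 2], in which $\nu\to\infty$ for fixed $N$, is unsafe. Consensus must run long enough to be accurate, and stop before one agent controls it.

## III. Game setting and previous work

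### A. Mean field games and distributed mean field control

Agent $i$ chooses $x^i\in\mathcal X^i$ and pays $J^i(x^i,\bar\sigma)$, where $\bar\sigma:=\frac1N\sum_jx^j$ and
$$J^i(x,\sigma):=q_ix^\top Qx+2(C\sigma+c_i)^\top x .$$
Its optimal response to a signal $z$ is $x^{i\star}(z):=\arg\min_{x\in\mathcal X^i}J^i(x,z)$. We treat the case $C\succ0$, which includes the demand-response model of [1]. Fix a number $L\ge4$.

**Assumption 1 (Game setting).** The dimension $n$ is arbitrary. Each $\mathcal X^i$ is a nonempty, convex and compact subset of the closed unit ball $\mathcal X\subset\mathbb R^n$. The matrices $q_iQ$ and $C$ are symmetric with eigenvalues in $[1/L,L]$, and $\|c_i\|\le L$. □

**Assumption 2 (Network).** The matrix $P$ is nonnegative, symmetric, stochastic and primitive. □

Fix steps $\alpha_k\in(0,1)$ with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. The following is [1, Algorithm 2] with the Mann feedback, and with all rounds placed after the optimization step.

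> **Algorithm 1.** Set $z^i_{(1)}=0$. At iteration $k=1,2,\dots$, every agent $i$ performs three steps.
>
> *Optimization:* $x^i_{(k)}=x^{i\star}(z^i_{(k)})$.
>
> *Communication:* $s^i_0=x^i_{(k)}$, and $s^i_{t+1}=\sum_jP_{ij}s^j_t$ for $t=0,\dots,\nu-1$.
>
> *Update:* $z^i_{(k+1)}=(1-\alpha_k)z^i_{(k)}+\alpha_ks^i_\nu$.

### B. Strategic communication

In a *deviation*, one agent $i$ replaces each of its messages by an arbitrary point of $\mathcal X$, possibly a different one for each neighbor. It also replaces its strategies by arbitrary points of $\mathcal X^i$. The other agents follow Algorithm 1. Honest messages always lie in $\mathcal X$, so the recipients can enforce this restriction by projection. Tildes mark the strategies and averages of the resulting run.

**Definition 1 (Incentive to deviate).** The gain of a deviation is
$$\limsup_{k\to\infty}J^i(x^i_{(k)},\bar\sigma_{(k)})-\liminf_{k\to\infty}J^i(\tilde x^i_{(k)},\tilde\sigma_{(k)}).$$
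Let $\varepsilon(P,\nu)$ be its supremum over all games satisfying Assumption 1, all agents and all deviations. Set $\varepsilon(P):=\inf_{\nu\ge1}\varepsilon(P,\nu)$. For a connected graph $G$ on $V$, let $\varepsilon(G)$ be the infimum of $\varepsilon(P)$ over all $P$ that satisfy Assumption 2 and whose graph is a subgraph of $G$. □

One possible deviation is to send the honest messages and change only the strategy. Hence a limit of the honest run is a mean field $\varepsilon(P,\nu)$-Nash equilibrium in the sense of [1, Definition 2]. Definition 1 requires, in addition, that running the algorithm be an approximate equilibrium.

## IV. On the incentive to deviate

We address three problems.

- *Problem 1:* Given $P$ and $\nu$, determine $\varepsilon(P,\nu)$.
- *Problem 2:* Given $P$, choose $\nu$.
- *Problem 3:* Given the admissible links, choose $P$.

### A. Problem 1: A fixed number of rounds

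Let $T_i\ge0$ be the first time at which the Markov chain with transition matrix $P$ is at $i$. Define
$$d_\nu:=\|P^\nu-\Pi\|_\infty,\qquad h_\nu:=\max_i\mathbb P_\pi(T_i\le\nu)\ge\tfrac1N .$$

**Theorem 1.** Under Assumptions 1 and 2, for all $\nu\ge1$,
$$\tfrac1{100}\,(d_\nu^2+h_\nu)\le\varepsilon(P,\nu)\le K\,(d_\nu^2+h_\nu).$$
If $d_\nu\le1/(6L^5)$, the honest run converges. □

The first term is the gain from exploiting an inaccurate estimate, and the second is the gain from lying. The lower bound uses scalar games in which both runs converge.

### B. Problem 2: The best number of rounds

Let $\lambda_2$ be the second largest eigenvalue of $P$, and let $\tau:=1/(1-\lambda_2)$ be the relaxation time. Let $\underline H$ and $\overline H$ be the smallest and the largest of the hitting times $H_i:=\mathbb E_\pi T_i$. Set
$$\underline R:=2+\underline H/\tau,\qquad\overline R:=2+\overline H/\tau .$$
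One always has $\overline R\le N+1$.

**Theorem 2.** Under Assumptions 1 and 2, the following hold.

1. $\varepsilon(P)\ge c/\underline R$. If $\tau\ge2$, then $\varepsilon(P)\ge c\,(\log\underline R)/\underline R$.
2. If $P\succcurlyeq0$ and $\nu=\lceil\tau\log\overline R\rceil$, then $\varepsilon(P,\nu)\le K\,(\log\overline R)/\underline R$. □

A good network is therefore one in which every agent takes many relaxation times to be found.

## V. Network design

Problem 3 asks how large the weights can make $\underline H/\tau$. The weights may differ by many orders of magnitude, so estimates for unweighted graphs do not settle this. Our tool is a bound on how often two random paths meet.

Give the edge $e=\{x,y\}$ the conductance $w_e:=P_{xy}/N$. A *route* is a random simple path $\Gamma$ in the graph of $P$, from a start $X$ to an end $Y$, where $Y$ is uniform on $V$ and independent of $X$. If $X=Y$, the path is a single vertex. The *energy* of the route is
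$$A(\Gamma):=\sum_eg_e^2/w_e,\qquad g_e:=\mathbb P(e\in\Gamma).$$
Let $\operatorname{col}(\Gamma)$ be the probability that two independent copies of $\Gamma$ meet.

**Proposition 1 (Collision inequality).** Under Assumption 2, every route satisfies
$$\underline H\cdot\operatorname{col}(\Gamma)\le8\,A(\Gamma)\log N.\qquad\square$$

Large hitting times thus force routes of low energy to avoid one another. Many disjoint routes, in turn, form a large minor.

### A. Planar and minor-closed families

**Theorem 3.** For every $r$ there is a constant $K(r)$ with the following property. If $P$ satisfies Assumption 2 and its graph has no complete minor on $r$ vertices, then
$$\min_i\mathbb E_\pi T_i\le K(r)\,\tau\log N.\qquad\square$$

No bound on the degrees, or on the ratios between weights, is needed. The square grid shows that the logarithm cannot be improved.

**Theorem 4.** Let $\mathcal G$ be a minor-closed family containing connected graphs of every order. Let $\varepsilon_N$ be the minimum of $\varepsilon(G)$ over its connected members with $N$ vertices. Under Assumptions 1 and 2, the order of $\varepsilon_N$ as $N\to\infty$ is as follows, with constants depending on $L$ and $\mathcal G$.

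| | family $\mathcal G$ | $\varepsilon_N$ |
|---|---|---|
| 1. | omits some planar graph | $\Theta(1)$ |
| 2. | contains all planar graphs, but not all graphs | $\Theta(\log\log N/\log N)$ |
| 3. | contains all graphs | $\Theta(1/N)$ |

In particular, no planar network with symmetric weights improves on the uniformly weighted square grid by more than a constant factor.

### B. Arbitrary graphs

A hierarchy of buildings and companies appears in [1, Section VI-B] as one possible communication structure. We show that a structure of this kind is nearly optimal on every graph.

**Definition 2 (Expanding hierarchy).** A $\tau_0$-expanding hierarchy in $G$ is a partition of $V$ into $M\ge1$ connected groups, together with a symmetric stochastic matrix $P_M\in\mathbb R^{M\times M}$, such that:

- $[P_M]_{ab}=0$ for $a\neq b$ unless an edge of $G$ joins groups $a$ and $b$;
- if $M\ge2$, the second largest eigenvalue of $P_M$ is at most $1-1/\tau_0$.

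Let $B(G)$ be the minimum, over these hierarchies, of the size of the largest group. □

**Theorem 5.** There is an absolute constant $\tau_0\ge1$ such that, under Assumptions 1 and 2, every connected graph $G$ satisfies
$$\frac{c}{\log^4N}\,\frac{B(G)}N\le\varepsilon(G)\le K\log N\,\frac{B(G)}N .$$
The upper bound is achieved by taking an optimal hierarchy, with weight $1/(4N)$ on the edges inside groups and weight $N^{-3}[P_M]_{ab}$ on one edge between groups $a$ and $b$. □

With these weights, a liar can take over its own group but little else. By the lower bound, no symmetric weights do substantially better.

## VI. Network applications

### A. Standard topologies

On the grid $\{1,\dots,m\}^D$ we use the uniform weights $P=I-\Lambda/(4D)$, where $\Lambda$ is the graph Laplacian.

**Corollary 1.** Under Assumptions 1 and 2, the following orders hold as $N\to\infty$. Each is achieved by a number of rounds of the indicated order.

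| network | $\varepsilon(P)$ | $\nu$ |
|---|---|---|
| ring or tree, any weights | $1$ | any |
| grid, $D=2$ | $\log\log N/\log N$ | $N\log\log N$ |
| grid, fixed $D\ge3$ | $N^{2/D-1}\log N$ | $N^{2/D}\log N$ |
| expander with $P\succcurlyeq0$ and $2\le\tau=\mathcal O(1)$ | $(\log N)/N$ | $\log N$ |

### B. The value of a second layer

**Corollary 2.** Under Assumptions 1 and 2, the $m\times m$ grid has $\varepsilon(G)=\Theta(\log\log N/\log N)$, whereas the $m\times m\times2$ grid has $\varepsilon(G)=\mathcal O(N^{-1/2}\log N)$. □

Allowing links to cross, in just two layers, therefore changes a logarithmic rate into a polynomial one.

## VII. Conclusion and Outlook

We have determined how much one agent can gain by manipulating consensus-based mean field control, and how far the choice of rounds and symmetric weights can reduce this gain.

The lower bounds concern Algorithm 1. They do not cover payments, authenticated messages, or directed and time-varying weights. The bounds of Theorem 5 differ by a factor of order $\log^5N$, and the correct power of the logarithm remains open. For the hierarchical weights we only obtain $\nu=\mathcal O(N^4\log N)$, so it would also be useful to optimize the incentive under a budget on $\nu$.

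## Appendix A

For a pair $e=(x,y)$ write $\nabla_ef:=f(x)-f(y)$, orienting edges arbitrarily. Set $\mathcal L:=(I-P)/N$ and
$$\mathcal E(f):=f^\top\mathcal Lf=\sum_ew_e(\nabla_ef)^2 .$$
Let $\varphi_1\equiv1,\varphi_2,\dots,\varphi_N$ be eigenvectors of $P$, orthonormal for $\pi$, with eigenvalues $\lambda_l$. Define
$$\Phi(x):=\big(\varphi_l(x)/\sqrt{1-\lambda_l}\big)_{l\ge2}.$$
Then $\pi(\Phi)=0$ and $\langle\Phi(x),\Phi(y)\rangle=\mathcal L^+_{xy}$, where $\mathcal L^+$ is the pseudoinverse. We use the standard identities [7]
$$\tau=\max_f\frac{\operatorname{Var}f}{\mathcal E(f)},\qquad H_i=\|\Phi(i)\|^2=\max_f\frac{(f(i)-\pi(f))^2}{\mathcal E(f)},\tag{1}$$
with maxima over nonconstant $f$. Testing with the indicator of $i$, and using $\sum_{l\ge2}\varphi_l(i)^2=N-1$, gives
$$N/4\le H_i\le(N-1)\tau.\tag{2}$$

**Fact 1** ([8, Section 4], building on Klein–Plotkin–Rao and Rabinovich). For every $r$ there is $\kappa(r)$ with the following property. Let dist be the shortest-path distance, for nonnegative edge lengths, in a connected graph with no complete minor on $r$ vertices. Then some real $1$-Lipschitz function $f$ satisfies
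$$\sum_{x,y}\operatorname{dist}(x,y)^2\le\kappa(r)\sum_{x,y}(f(x)-f(y))^2 .$$

**Fact 2** ([9]). A minor-closed family that omits a planar graph has bounded treewidth. Hence there is $s$ such that every $N$-vertex member has a set of at most $s$ vertices whose removal leaves components of size at most $N/2$.

**Fact 3** ([10], [11]). The edge expansion of a graph is the minimum of (number of edges leaving $U$)$/|U|$ over nonempty sets $U$ containing at most half of the vertices. There is $\phi\in(0,1]$ such that, for every even $m\ge4$, some cubic graph on $m$ vertices has edge expansion at least $\phi$. A graph with degrees at most $3$ and edge expansion at least $\phi'$ has second Laplacian eigenvalue at least $\phi'^2/6$.

**Fact 4** (Confluent flows [12]). Let the nodes of a graph carry positive masses, and let $k$ of them be sinks. Suppose that a flow sends all the mass to the sinks, and that every node, sinks included, handles at most $b$, counting its own mass. Then the nodes can be partitioned into $k$ connected sets, each with one sink and with mass at most $b(1+\log k)$.

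We also need the localization of electrical flows. Schild, Rao and Srivastava [13] proved it with the bound $\mathcal O(\log^2N)$, and Gurel-Gurevich, Nachmias and Sachdeva [14] obtained the optimal order. The version below allows pairs that are not edges, so we include a proof. The heat-kernel and entropy argument is that of [14].

**Lemma 1 (Localization).** Consider a finite family of pairs $e=(x_e,y_e)$ of distinct vertices that covers $V$. Let $w'_e>0$ satisfy $\sum_ew'_e(\nabla_ef)^2\le\mathcal E(f)$ for all $f$. Then the matrix
$$\mathcal T_{ee'}:=\sqrt{w'_ew'_{e'}}\,|\langle\nabla_e\Phi,\nabla_{e'}\Phi\rangle|$$
satisfies $\|\mathcal T\|\le2\log N$.

*Proof.* Since $\mathcal T$ is symmetric and nonnegative, it suffices to bound $u^\top\mathcal Tu$ for unit vectors $u$ with positive entries. Define a positive probability vector by $\mu_x:=\frac12\sum_{e\ni x}u_e^2$. Let $\mathcal L\psi_l=\theta_l\operatorname{diag}(\mu)\psi_l$, with the $\psi_l$ orthonormal for $\mu$ and $\psi_1\equiv1$.

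The function $k^v_t:=\sum_le^{-t\theta_l}\psi_l(v)\psi_l$ solves $\operatorname{diag}(\mu)\dot k=-\mathcal Lk$, starting from $\mathbb 1_{\{v\}}/\mu_v$. For $t>0$ it is a positive probability density for $\mu$, and it tends to $1$. Since $4(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$, its entropy $\sum_x\mu_xk^v_t(x)\log k^v_t(x)$ decreases at rate at least $4\mathcal E(\sqrt{k^v_t})$. Therefore
$$\int_0^\infty4\mathcal E(\sqrt{k^v_t})\,dt\le\log(1/\mu_v).\tag{3}$$

The matrix $\sum_{l\ge2}\psi_l\psi_l^\top/\theta_l$ is a right inverse of $\mathcal L$ on vectors with zero sum. Hence
$$\langle\nabla_e\Phi,\nabla_{e'}\Phi\rangle=\sum_{l\ge2}\frac{\nabla_e\psi_l\,\nabla_{e'}\psi_l}{\theta_l}=2\int_0^\infty\sum_v\mu_v\,\nabla_ek^v_t\,\nabla_{e'}k^v_t\,dt.$$
For $k=k^v_t$, write $\nabla_ek=(\sqrt{k(x_e)}+\sqrt{k(y_e)})\,\nabla_e\sqrt k$. By Cauchy–Schwarz,
$$\Big(\sum_eu_e\sqrt{w'_e}\,|\nabla_ek|\Big)^2\le\mathcal E(\sqrt k)\sum_e2u_e^2\big(k(x_e)+k(y_e)\big)=4\mathcal E(\sqrt k).$$
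Together with (3), this gives $u^\top\mathcal Tu\le2\sum_v\mu_v\log(1/\mu_v)\le2\log N$. ∎

## Appendix B

### Proof of Theorem 1 (Solution to Problem 1)

Write $W:=P^\nu$, $E:=W-\Pi$, $d:=d_\nu$ and $h:=h_\nu$. Let $\boldsymbol x^\star(\boldsymbol z):=(x^{j\star}(z^j))_j$ and $|\boldsymbol v|:=\frac1N\sum_j\|v^j\|$.

*Upper bound.* Since $|J^i|\le5L$ on $\mathcal X\times\mathcal X$, every gain is at most $10L$. We may therefore assume $d\le1/(6L^5)$.

Let $\Delta z$ be the difference of two signals, and $\Delta x$ the difference of an agent's responses to them. Adding the two optimality conditions gives $L^{-1}\|\Delta x\|^2\le-\Delta z^\top C\Delta x$. Hence
$$\|\Delta x\|\le L^2\|\Delta z\|,\qquad\Delta z^\top C\Delta x\le0.\tag{4}$$

Let agent $i$ deviate. For bookkeeping, give it a reference $z^i_{(k)}$ that is updated with $[W\boldsymbol x^\star(\boldsymbol z_{(k)})]^i$ in place of $s^i_\nu$. All references then lie in $\mathcal X$. For $j\ne i$, the errors $\delta^j_t:=\|s^j_t-[P^t\boldsymbol x^\star(\boldsymbol z_{(k)})]^j\|$ satisfy
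$$\delta^j_0=0,\qquad\delta^j_{t+1}\le\sum_{l\ne i}P_{jl}\delta^l_t+2P_{ji}.$$
By induction, $\delta^j_t\le2\mathbb P_j(T_i\le t)$. Thus
$$\boldsymbol z_{(k+1)}=(1-\alpha_k)\boldsymbol z_{(k)}+\alpha_k\big(W\boldsymbol x^\star(\boldsymbol z_{(k)})+\boldsymbol e_k\big),\qquad|\boldsymbol e_k|\le\eta,$$
with $\eta=2h$. The honest run satisfies the same recursion with $\eta=0$.

By Brouwer's theorem there is $\bar{\boldsymbol z}=W\boldsymbol x^\star(\bar{\boldsymbol z})$. Write $\boldsymbol z_{(k)}-\bar{\boldsymbol z}=\mathbb 1\otimes m_k+\boldsymbol v_k$ with $\Pi\boldsymbol v_k=0$, and set
$$\boldsymbol\Delta_k:=\boldsymbol x^\star(\boldsymbol z_{(k)})-\boldsymbol x^\star(\bar{\boldsymbol z}),\qquad a:=\limsup\|m_k\|,\qquad b:=\limsup|\boldsymbol v_k|.$$
Both $a$ and $b$ are finite. We use the elementary fact that $y_{k+1}\le(1-\alpha_k)y_k+\alpha_kr_k$ implies $\limsup y_k\le\limsup r_k$, and likewise for the steps $\alpha_k/2$.

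The disagreement obeys
$$\boldsymbol v_{k+1}=(1-\alpha_k)\boldsymbol v_k+\alpha_k\big(E\boldsymbol\Delta_k+(I-\Pi)\boldsymbol e_k\big).$$
Since $E$ is symmetric, $|E\boldsymbol\Delta_k|\le d\,|\boldsymbol\Delta_k|$. By (4),
$$b\le dL^2(a+b)+2\eta.\tag{5}$$

The mean obeys $m_{k+1}=(1-\alpha_k)m_k+\alpha_k(F(m_k)+r_k)$, where
$$F(m):=\tfrac1N\sum_j\big(x^{j\star}(\bar z^j+m)-x^{j\star}(\bar z^j)\big),\qquad\|r_k\|\le L^2|\boldsymbol v_k|+\eta .$$
By (4), $m^\top CF(m)\le0$ and $\|F(m)\|_C\le L^3\|m\|_C$. For large $k$ we have $(1-\alpha_k)^2+\alpha_k^2L^6\le(1-\alpha_k/2)^2$, and so
$$\|m_{k+1}\|_C\le(1-\alpha_k/2)\|m_k\|_C+\alpha_k\|r_k\|_C .$$
It follows that $a\le2L(L^2b+\eta)$. Substituting in (5) gives $b\le b/2+3\eta$, and hence $a+b\le K\eta$.

Taking $\eta=0$ shows that the honest run converges, to the strategies $\bar x^j:=x^{j\star}(\bar z^j)$. Let $\bar\sigma$ be their average. In the deviating run, $\|\tilde\sigma_{(k)}-\bar\sigma\|\le|\boldsymbol\Delta_k|+2/N$, so $\limsup\|\tilde\sigma_{(k)}-\bar\sigma\|\le Kh$.

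Finally, $\|\bar z^i-\bar\sigma\|\le d$, and $\bar x^i$ minimizes $J^i(\cdot,\bar z^i)$. Therefore every $y\in\mathcal X^i$ satisfies
$$J^i(y,\bar\sigma)-J^i(\bar x^i,\bar\sigma)\ge L^{-1}\|y-\bar x^i\|^2-2Ld\,\|y-\bar x^i\|\ge-L^3d^2 .$$
As $J^i(y,\cdot)$ is $2L$-Lipschitz, the gain is at most $L^3d^2+Kh$.

*Lower bound.* Take $n=1$, $q_jQ=4$ and $C=1$. The responses are $\frac14$-Lipschitz. Each run below is thus a Mann iteration of a contraction in the maximum norm, and converges.

First let row $i$ of $E$ have absolute sum $d$. Its entries sum to zero, so $D:=\sum_{j\ne i}|E_{ij}|$ lies in $[d/2,2]$. For $j\ne i$ set $\mathcal X^j=\{\xi_j\}$, with $\xi_j:=\operatorname{sign}E_{ij}$, and $c_j=0$. Set $\mathcal X^i=[-1,1]$ and $c_i=-\sum_{j\ne i}W_{ij}\xi_j$. In the honest limit, agent $i$ plays $0$ and pays $0$. By playing $y=D/5$ it pays $4y^2+2y^2/N-2Dy\le-D^2/5$. Hence
$$\varepsilon(P,\nu)\ge d^2/20.\tag{6}$$

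Next take the game of Section II, and let $i$ attain $h$. Agent $i$ plays $\frac12$ and always sends $1$. Let $\tilde P$ be $P$ without row and column $i$, and let $u_j:=\mathbb P_j(T_i\le\nu)$ for $j\ne i$. The limits $y_j$ of $z^j_{(k)}-\frac12$ solve
$$y=\tfrac12u-\tfrac14\tilde P^\nu y .$$
The columns of $\tilde P^\nu$ have sums at most one. Thus $\|y\|_1\le\frac23\|u\|_1$, and so $\sum_jy_j\ge\frac13\|u\|_1=\frac13(Nh-1)$. The average strategy falls by $\frac1{4N}\sum_jy_j$, and $J^i(\frac12,\sigma)=\sigma-\frac32$. Hence
$$\varepsilon(P,\nu)\ge\tfrac1{12}\big(h-\tfrac1N\big).\tag{7}$$

If $W_{ii}\le\frac34$, then $Nh-1\ge\sum_{j\ne i}W_{ji}\ge\frac14$, and (7) gives $\varepsilon(P,\nu)\ge h/60$. Otherwise $d\ge2(W_{ii}-\frac1N)\ge\frac12$, so $h\le4d^2$. In both cases (6) completes the proof. ∎

### Proof of Theorem 2 (Solution to Problem 2)

The estimates on $T_i$ below are of the type proved by Aldous and Brown [15], and the estimate on $d_\nu$ is of the type proved by Hermon [16].

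Fix $i$, and let $\beta$ be the spectral radius of the matrix $\tilde P$ defined above. Then $1-\beta$ is the minimum of $\mathcal E(f)/\pi(f^2)$ over nonzero $f$ with $f(i)=0$. For such $f$ we have $\pi(f^2)=\operatorname{Var}f+(f(i)-\pi(f))^2$. By (1),
$$H_i\le(1-\beta)^{-1}\le\tau+H_i .$$
Moreover, $\mathbb P_\pi(T_i>\nu)=\frac1N\mathbb 1^\top\tilde P^\nu\mathbb 1\le\beta^\nu$.

*Statement 1.* Write $R:=\underline R$. The preceding bounds give $h_\nu\ge1-e^{-\nu/(\tau R)}$. Suppose first that $\tau\ge2$, so that $d_\nu\ge\lambda_2^\nu\ge e^{-2\nu/\tau}$.

- If $\nu\le\frac\tau8\log R$, then $d_\nu^2\ge R^{-1/2}\ge(\log R)/R$.
- If $\nu>\frac\tau8\log R$, then $h_\nu\ge(\log R)/(16R)$.

If instead $\tau<2$, then (2) gives $h_\nu\ge1/N\ge1/(8R)$. Now apply Theorem 1.

*Statement 2.* Here $\tilde P\succcurlyeq0$ and $\tau\ge1$. Let $f$ attain the minimum above, with $\pi(f^2)=1$. The spectral decomposition of $\tilde P$ gives $\mathbb P_\pi(T_i>\nu)\ge\pi(f)^2\beta^\nu$. Also $\pi(f)^2=1-\operatorname{Var}f\ge1-\tau(1-\beta)$. Consequently
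$$h_\nu\le\min\{1,(\tau+\nu)/\underline H\}\le K(\log\overline R)/\underline R .$$
Since $\nu\ge\tau/2$, the function $xe^{-2\nu x}$ decreases for $x\ge1/\tau$. By Cauchy–Schwarz and (1),
$$d_\nu^2\le\max_i\sum_{l\ge2}\lambda_l^{2\nu}\varphi_l(i)^2\le\frac{\overline H}\tau e^{-2\nu/\tau}\le\frac1{\overline R}.$$
Theorem 1 gives the claim. ∎

### Proof of Proposition 1 (Collision inequality)

Associate with $\Gamma$ the list $\mathcal V(\Gamma)$ consisting of $\Phi(X)$ and the vectors $\nabla_e\Phi$ for $e\in\Gamma$. For each vertex $v$ of $\Gamma$, the vector $\Phi(v)$ is a signed sum of a sublist. If an independent copy $\Gamma'$ meets $\Gamma$ at $v$, then
$$\underline H\le\langle\Phi(v),\Phi(v)\rangle\le\sum_{\xi\in\mathcal V(\Gamma)}\ \sum_{\xi'\in\mathcal V(\Gamma')}|\langle\xi,\xi'\rangle|.\tag{8}$$

Fix a vector $\zeta$. Since $\mathbb E[\Phi(Y)\mid X]=0$, Jensen's inequality gives
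$$\mathbb E|\langle\Phi(X),\zeta\rangle|\le\mathbb E|\langle\Phi(X)-\Phi(Y),\zeta\rangle|\le\sum_eg_e|\langle\nabla_e\Phi,\zeta\rangle|.$$
Hence $\mathbb E\sum_{\xi\in\mathcal V(\Gamma)}|\langle\xi,\zeta\rangle|\le2\sum_eg_e|\langle\nabla_e\Phi,\zeta\rangle|$. Applying this to both sums in (8) yields
$$\underline H\operatorname{col}(\Gamma)\le4\sum_{e,e'}g_eg_{e'}|\langle\nabla_e\Phi,\nabla_{e'}\Phi\rangle| .$$
By Lemma 1 with $w'=w$, applied to the vector $(g_e/\sqrt{w_e})_e$, the right-hand side is at most $8A(\Gamma)\log N$. ∎

### Minors from disjoint routes

The following construction is a variant of [8, Lemma 3.2]. Let $\mathcal Q$ be a graph with ordered vertices, none of them isolated. A *drawing* of $\mathcal Q$ consists of:

- a point $X_a\in V$ for each vertex $a$, and points $X_{ab},X_{ba}\in V$ for each edge $ab$;
- a path from $X_a$ to $X_{ab}$ for each ordered adjacent pair $(a,b)$;
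- a *middle* path from $X_{ab}$ to $X_{ba}$ for each edge with $a<b$.

Paths of both kinds are *owned* by $a$. Let $\Omega_a$ be the union of the paths owned by $a$. Two paths are *unrelated* if the four subscripts of their ends are distinct. A vertex $a$ is *clean* if none of its paths meets an unrelated path.

**Lemma 2.** For every set $\mathcal I$ of clean vertices there are disjoint connected sets $\mathcal B_a$, $a\in\mathcal I$, with $X_a\in\mathcal B_a\subseteq\Omega_a$, such that $\mathcal B_a$ and $\mathcal B_b$ are adjacent whenever $ab$ is an edge of $\mathcal Q$.

*Proof.* Let $S_a$ be the union of the non-middle paths owned by $a$. For $a\in\mathcal I$ these sets are connected and disjoint. For adjacent $a<b$ in $\mathcal I$, the middle path runs from $S_a$ to $S_b$. It avoids the other middle paths, and every $S_{a'}$ with $a'\ne a,b$. Add to $S_a$ the part of this path that precedes its first vertex in $S_b$. Doing so for all such edges gives the sets $\mathcal B_a$. ∎

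A route $\Gamma$ with uniform start defines a *random drawing*. Choose all the points independently and uniformly. Then choose the paths independently, from the law of $\Gamma$ given its ends. Any two unrelated paths are independent copies of $\Gamma$.

### Proof of Theorem 3 (Hitting times with an excluded minor)

Let $\Gamma$ have the least energy $A>0$ among routes with uniform start. It exists by compactness. Following the duality between flows and metrics in [8], give edge $e$ the length $\ell_e:=g_e/w_e$.

The derivative of $A$ with respect to the probability of a path is twice the length of that path. Hence $\Gamma$ uses only shortest paths, and
$$A=\sum_eg_e\ell_e=\mathbb E\operatorname{dist}(X,Y).$$
The function $f$ of Fact 1 has $\mathcal E(f)\le\sum_ew_e\ell_e^2=A$. Therefore
$$A^2\le\mathbb E\operatorname{dist}(X,Y)^2\le2\kappa(r)\operatorname{Var}f\le2\kappa(r)\,\tau A,$$
that is, $A\le2\kappa(r)\tau$.

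Consider a random drawing of the complete graph on $r$ vertices. By Lemma 2, some two unrelated paths always meet. There are fewer than $2r^4$ such pairs, so $\operatorname{col}(\Gamma)\ge1/(2r^4)$. Proposition 1 now gives $\underline H\le32r^4\kappa(r)\,\tau\log N$. ∎

### Proof of Theorem 4 (Minor-closed families)

*Statement 1.* Let $S$ be the separator of Fact 2. A walk started outside $S$ is in its initial component at time $\nu$ with probability at most $\frac12+\frac{d_\nu}2$. Hence, from every start, it visits $S$ by time $\nu$ with probability at least $(1-d_\nu)/2$. Thus $sh_\nu\ge(1-d_\nu)/2$, which implies $d_\nu^2+h_\nu\ge1/(4s)$. Theorem 1 gives the lower bound, and $10L$ is an upper bound.

*Statement 2, lower bound.* The family excludes some complete minor, so Theorem 3 gives $\underline R=\mathcal O(\log N)$. Theorem 3 and (2) also show that $\tau\ge2$ for large $N$. Now apply statement 1 of Theorem 2.

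*Statement 2, upper bound.* Consider the grid $\{1,\dots,m\}^D$ with uniform weights, for which $P\succcurlyeq0$. Its eigenvectors are products of cosines, indexed by $k\in\{0,\dots,m-1\}^D$ and bounded by $2^{D/2}$. The eigenvalues satisfy $1-\lambda_k=\Theta(\|k\|^2/m^2)$. By (1),
$$\tau=\Theta(m^2),\qquad\overline H=\mathcal O\Big(m^2\sum_{k\ne0}\|k\|^{-2}\Big).\tag{9}$$
For $D=2$ this gives $\overline H=\mathcal O(N\log N)$. Conversely, $f(j):=\log(1+\|j-i\|_\infty)$ has $f(i)=0$, $\pi(f)\ge c\log N$ and $\mathcal E(f)\le K(\log N)/N$. Hence $\underline H\ge cN\log N$. Both $\underline R$ and $\overline R$ thus have order $\log N$, and Theorem 2 proves the claim for $N=m^2$.

For general large $N$, take $m=\lfloor\sqrt N\rfloor$ and attach the remaining vertices as leaves to distinct grid vertices. Use $P=I-\Lambda/10\succcurlyeq0$. Let $a$ be the mean of a function $f$ over the grid. A leaf $j$ attached to $j'$ satisfies
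$$(f(j)-a)^2\le2(f(j')-a)^2+2(f(j)-f(j'))^2 .$$
The grid bounds then give $\pi((f-a)^2)\le KN\,\mathcal E(f)$ and $\max_j(f(j)-a)^2\le KN\log N\,\mathcal E(f)$. By (1), the upper bounds on $\tau$ and $\overline H$ persist. The lower bounds on $\tau$ and $\underline H$ persist by extending the test functions constantly along leaf edges.

*Statement 3.* We always have $h_\nu\ge1/N$. For $P=\Pi$ we have $d_1=0$ and $h_1\le2/N$. Apply Theorem 1. ∎

### Proof of Theorem 5 (Hierarchical weights)

Set $\tau_0:=72/\phi^2$, with $\phi$ as in Fact 3.

**Upper bound.** Let $B:=B(G)$. If $B>N/2$, the bound $10L$ suffices. Otherwise take the stated weights and complete the diagonal. All diagonal entries are at least $\frac12$, so $P\succcurlyeq0$, and Assumption 2 holds. Testing (1) with the indicator of the group of $i$ gives $H_i\ge N^4/4$.

Given $f$, let $f_a$ be its mean on group $a$. Let $\bar f$ be the function equal to $f_a$ on that group, and let $\omega:=\max|f-\bar f|$. Groups are connected and their edges have conductance $1/(4N^2)$, so $\omega^2\le4N^3\mathcal E(f)$. If $e$ is the chosen edge between groups $a$ and $b$, then $(f_a-f_b)^2\le2(\nabla_ef)^2+8\omega^2$. Therefore
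$$\operatorname{Var}\bar f\le\frac{B\tau_0}N\sum_{a<b}[P_M]_{ab}(f_a-f_b)^2\le\frac{B\tau_0}N\big(2N^4\mathcal E(f)+4N\omega^2\big)\le18B\tau_0N^3\mathcal E(f).$$
Since $\operatorname{Var}f\le2\omega^2+2\operatorname{Var}\bar f$, we get $\tau\le44B\tau_0N^3$. Thus $\underline R\ge N/(176B\tau_0)$. Theorem 2 and $\overline R\le N+1$ give the claim.

**Lower bound.** Fix an admissible $P$, and set $p:=256\,\tau(\log N)^3/\underline H$. We prove that
$$B(G)/N\le Kp\log N.\tag{10}$$
Since also $B(G)\le N$, this gives $B(G)/N\le K(\log N)^4/\underline R$. Statement 1 of Theorem 2 then finishes the proof. We work in the graph of $P$.

*Step 1: Electrical routes rarely meet.* The unit electrical current from $x$ to $y$ is acyclic. It therefore decomposes into a random simple path that uses $e$ with probability $w_e|\langle\nabla_e\Phi,\Phi(x)-\Phi(y)\rangle|$. For nonempty $Z\subseteq V$, let $\Gamma_Z$ be the resulting route with start uniform on $Z$. Write $\Gamma:=\Gamma_V$.

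Apply Lemma 1 to the edges, with weights $w_e/2$, together with all ordered pairs of distinct vertices, with weights $1/(4\tau N^2)$. The pairs contribute $\operatorname{Var}f/(2\tau)$, so the hypothesis holds by (1). The route $\Gamma_Z$ has
$$\frac{g_e}{\sqrt{w_e}}=\frac{\sqrt{8\tau}}{|Z|}\sum_{x\in Z,\ y\ne x}\mathcal T_{e,(x,y)}.$$
The sum has at most $|Z|N$ terms, so $A(\Gamma_Z)\le32\tau(\log N)^2/\pi(Z)$. By Proposition 1,
$$\operatorname{col}(\Gamma_Z)\le p/\pi(Z).\tag{11}$$
We also note that, for any route $\Gamma'$ and any set $S$ of vertices,
$$\mathbb P(\Gamma'\text{ meets }S)\le\sqrt{|S|\operatorname{col}(\Gamma')}.\tag{12}$$
To see this, split the event according to the first vertex of $S$ on the path, and apply Cauchy–Schwarz.

*Step 2: Drawing an expander.* Let $\delta:=\phi/10^4$. If $\delta/p<8$, then (10) follows from $B(G)\le N$. Otherwise choose an even $m$ with $\delta/(2p)\le m\le\delta/p$, and set $\beta:=1/(\delta m)$. Then $p\le\beta\le2p/\delta^2$.

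Use $\Gamma$ to make a random drawing of the cubic graph $\mathcal Q$ of Fact 3 on $m$ vertices. There are $9m/2$ paths, and each vertex owns at most six. A given vertex therefore fails to be clean with probability at most $27\delta$.

Given the drawing, let $\hat\Gamma$ be the electrical route that starts at $X_b$, with $b$ uniform among the vertices of $\mathcal Q$. Using fresh copies of $\Gamma$ and $\hat\Gamma$, define
$$\rho_a:=\mathbb P(\Gamma\text{ meets }\Omega_a)+\mathbb P(\hat\Gamma\text{ meets }\Omega_a).$$
For $b\ne a$, the point $X_b$ is uniform and independent of $X_a$ and $\Omega_a$. Averaging over the drawing gives
$$\mathbb E\rho_a\le12p+\tfrac1m\le\tfrac2m,\qquad\mathbb E\operatorname{col}(\hat\Gamma)\le p+\tfrac1m\le\tfrac2m .$$
Call $a$ *bad* if it is not clean or if $\rho_a>\beta$, and *good* otherwise. Each vertex is bad with probability at most $29\delta$. By Markov's inequality, we can fix a drawing with at most $87\delta m\le\phi m/100$ bad vertices and with $\operatorname{col}(\hat\Gamma)\le6/m\le\beta$.

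*Step 3: Removing the bad vertices.* We use the standard pruning argument for expanders. Let $U$ be a largest set of good vertices, possibly empty, that has size at most $m/2$ and sends at most $\phi|U|/2$ edges to the other good vertices. Expansion gives $\phi|U|\le0.03\phi m+\phi|U|/2$, so $|U|\le0.06m$.

Let $\mathcal I$ consist of the good vertices outside $U$. Then $|\mathcal I|\ge0.93m$, and at most $0.06\phi m$ edges leave $\mathcal I$. Every nonempty $U'\subseteq\mathcal I$ with $|U'|\le|\mathcal I|/2$ sends at least $\phi|U'|/2$ edges to $\mathcal I\setminus U'$:

- if $|U'|\le0.4m$, a failure would make $U\cup U'$ contradict the maximality of $U$;
- if $|U'|>0.4m$, the number of these edges is at least $\phi|U'|-0.06\phi m$.

Let $\Lambda_{\mathcal I}$ be the Laplacian of the subgraph of $\mathcal Q$ induced by $\mathcal I$. By Fact 3, the stochastic matrix $P_M:=I-\Lambda_{\mathcal I}/3$ has second eigenvalue at most $1-1/\tau_0$. Lemma 2 provides the sets $\mathcal B_a$, $a\in\mathcal I$. It remains to enlarge them into small groups that cover $V$.

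*Step 4: Attaching the other agents.* Contract each $\mathcal B_a$ to a sink, and give every node of the contracted graph its $\pi$-mass. Let $S$ be a set of $s$ nodes. Let $Z$ be the set of agents whose node cannot reach a sink while avoiding $S$. In particular, $Z$ contains the agents in the nodes of $S$. We claim that
$$\pi(Z)\le25\beta s.\tag{13}$$

Every path between $Z$ and its complement meets $S$. Suppose first that $0<\pi(Z)\le\frac12$. We use (11) and (12) for the ordinary nodes of $S$, and $\rho_a\le\beta$ for its sinks. This gives
$$\tfrac12\pi(Z)\le\mathbb P(X\in Z,\ \Gamma\text{ meets }S)\le\sqrt{\beta s\,\pi(Z)}+\beta s,$$
and hence $\pi(Z)\le8\beta s$.

Now suppose that $\pi(Z)>\frac12$. If $s\ge m/4$, then $\beta s\ge1$ and (13) holds. Otherwise at least $m/2$ sinks lie outside $S$, and their points $X_a$ lie outside $Z$. The route $\hat\Gamma$ then starts outside $Z$ and ends in $Z$ with probability at least $\frac14$. By (12) and $\rho_a\le\beta$, we get $\frac14\le\sqrt{\beta s}+\beta s$. Thus $\beta s\ge1/25$, which proves (13).

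Join a source to every node by an arc whose capacity is the mass of that node, and give each node capacity $25\beta$. A cut that removes the node set $S$ has capacity at least $25\beta s+1-\pi(Z)$, which is at least one by (13). By the max-flow min-cut theorem, all the mass can be sent to the sinks.

Fact 4 now yields connected groups, one containing each $\mathcal B_a$, of mass at most $25\beta(1+\log N)$. Together with $P_M$ they form a $\tau_0$-expanding hierarchy. Since $\beta\le2p/\delta^2$, this proves (10). ∎

### Proof of Corollary 1 (Standard topologies)

Rings and trees have no complete minor on four vertices, so statement 1 of Theorem 4 applies. For $D=2$ we showed above that $\underline R$ and $\overline R$ have order $\log N$. For $D\ge3$, (2) and (9) show that both have order $N^{1-2/D}$. For expanders, (2) shows that both have order $N$. Theorem 2 gives the last three rows. ∎

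### Proof of Corollary 2 (A second layer)

The first claim follows from Theorem 4 and Corollary 1. For the second, let group $a$ consist of row $a$ of the upper layer and column $a$ of the lower layer. The vertical edge at $(a,a)$ connects this group, and the vertical edge at $(a,b)$ joins groups $a$ and $b$. Taking $P_M=\frac1m\mathbb 1\mathbb 1^\top$ shows that $B(G)/N\le1/m$. Apply Theorem 5. ∎
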